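# Balancing Connected Laguerre Cells by Prices: a Threshold at Three Substations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-discrete optimal transport can be used to divide a power distribution network among $k$ substations. Each consumer joins the substation of lowest price-adjusted cost, and the prices are tuned until the resulting Laguerre cells match the supplies. We ask whether some finite assignment cost, fixed before the supplies are known, has connected cells at all prices and can match every integer supply vector. We consider $n$ consumers with unit demands, each having disjoint paths to the $k$ substations, so that connected partitions of all sizes exist. For $k\le3$, we construct such a cost on every such network. For $k=4$, we give a ten-consumer network on which none exists. For every $k\ge5$, we construct networks, planar when $k=5$, on which every cost with connected cells misses some supply vector by $\Omega(n)$ consumers, whatever the prices. For shortest-path costs with arbitrary positive line lengths, a linear error occurs for each fixed $k\ge4$, even on $(\lfloor k^2/4\rfloor-1)$-connected networks.

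## I. Introduction

A partition of a distribution network among substations has to meet two requirements. Each part must be connected to its substation, and its demand must match the power delivered there. Prices are a convenient way to meet the second requirement, because one number per substation describes the whole partition and can be updated when the supplies change.

Laurentin, Coirault, Moulay, Lesage-Landry, and Le Ny [1] compute such prices by a distributed dual ascent that couples semi-discrete optimal transport (SDOT) with a minimum-cost flow problem. They recover an optimal partition when ties between substations carry no demand [1, Assumption 2]. For radial reconfiguration, they choose a geodesic cost and show that its cells are connected [1, Section V-B]. However, geodesic costs create ties wherever shortest paths merge, and a perturbation that removes the ties may disconnect the cells. This work determines for which numbers of substations a better cost can always provide both properties.

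The closest earlier work is on districting. Without connectivity constraints, weighted diagrams realize prescribed cell sizes [2]. Brieden, Gritzmann, and Klemm [3] use shortest-path diagrams to obtain connected districts. They observe that intersecting shortest paths can severely affect integer assignments, and that non-affine transformations of the distance can disconnect clusters. These observations concern costs built from a given metric. Our main lower bound holds for all costs with connected cells, including those designed for the network at hand.

In graph theory, the theorem of Győri and Lovász [4], [5] provides connected partitions of all sizes under our hypothesis, and a recent algorithm finds them in polynomial time [6]. These results treat one supply vector at a time. A cost with connected cells and no ties also yields a form of independent spanning trees, which exist in $k$-connected graphs for $k\le4$ [7]–[9]. The trees of a cost must in addition be monotone for a common family of functions. Our lower bounds exploit this extra requirement.

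We make three contributions, for unit demands and networks in which every consumer has disjoint paths to all substations. First, we show that a cost with connected cells that matches all integer supplies always exists if and only if $k\le3$. Second, as our main result, we construct networks with $k\ge5$ on which every cost with connected cells has a worst-case error linear in $n$. Third, we show that for geodesic costs with $k\ge4$, neither the choice of line lengths nor vertex connectivity $\lfloor k^2/4\rfloor-1$ prevents a linear error.

Section II states the problem, and Section III characterizes the costs with connected cells. Section IV gives the positive result, Section V presents the lower-bound examples, and Section VI concludes. The two longer proofs are in the Appendix.

## II. Problem Formulation

A *network* is an undirected graph $H$ on $X\cup\mathcal S$, where $X$ is a set of $n$ consumers with unit demands and $\mathcal S=\{1,\dots,k\}$ is a set of $k\ge2$ substations. A vertex set is called connected if it induces a connected subgraph. A *fan* from a vertex $x$ to a set $Z$ consists of one path from $x$ to each vertex of $Z$, any two of which share only $x$.

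**Assumption 1.** Every consumer has a fan to $\mathcal S$.

By Menger's theorem, Assumption 1 holds if and only if every nonempty $W\subseteq X$ has at least $k$ neighbours outside $W$. A *supply vector* is a vector $s$ of $k$ nonnegative integers with sum $n$. Under Assumption 1, for every such $s$ there is a partition of $X$ into sets $X_i$ with $|X_i|=s_i$ and $X_i\cup\{i\}$ connected [5], [6, Theorem 1]. The network itself is therefore no obstacle to balancing.

For a *cost* $c:X\times\mathcal S\to\mathbb R$, let
$$\varphi_{ij}(x)=c(x,i)-c(x,j).$$
The Laguerre cells at prices $\psi\in\mathbb R^k$ are
$$\mathrm{Lag}_i(\psi)=\{x\in X:\ \varphi_{ij}(x)\le\psi_i-\psi_j\ \text{ for all } j\}.\tag{1}$$
We call $c$ *connected* if $\mathrm{Lag}_i(\psi)\cup\{i\}$ is connected for all $i$ and $\psi$.

Given positive line lengths, the *geodesic cost* $c(x,i)$ is the length of a shortest path from $x$ to $i$ that avoids the other substations, as a feeder must. It is connected by the argument of [1, Section V-B].

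When the supplies are located at the substations and there are no backbone arcs, the algorithm of [1] moves the prices in the direction $g(\psi)_i=s_i-|\mathrm{Lag}_i(\psi)|$. We measure a cost by its *imbalance*
$$\beta(c)=\max_{s}\ \min_{\psi\in\mathbb R^k}\ \sum_{i\in\mathcal S}\Big|\,s_i-|\mathrm{Lag}_i(\psi)|\,\Big|,\tag{2}$$
where $s$ ranges over the supply vectors. Thus $\beta(c)=0$ means that every supply vector is matched by disjoint cells. A lower bound on $\beta(c)$ applies to every method of computing prices. Our goal is to find how small $\beta(c)$ can be for a connected cost.

**Remark 1.** The inner minimum in (2) is 1-Lipschitz in $s$ for the $\ell_1$ norm. Linear lower bounds therefore persist if each substation must receive a sufficiently small fixed share of the demand. They do not exclude a separate procedure that divides tied consumers once $s$ is known. For $c\equiv0$, such a procedure would have to solve the entire partitioning problem.

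## III. Characterization of Connected Costs

### A. Ties and Imbalance

Let $\tau(c)$ be the largest size of a set of consumers on which some $\varphi_{ij}$, $i\ne j$, is constant. The condition $\tau(c)=1$ is the discrete counterpart of [1, Assumption 2].

**Proposition 1.** *Every cost satisfies $\beta(c)\ge\lfloor\tau(c)/2\rfloor$.*

*Proof.* Let $Y=\{x:\varphi_{ij}(x)=\theta\}$ have size $\tau=\tau(c)$. Let $n_-$ and $n_+$ count the consumers with $\varphi_{ij}<\theta$ and $\varphi_{ij}>\theta$. Take $s_i=n_-+\lfloor\tau/2\rfloor$, $s_j=n_++\lceil\tau/2\rceil$, and all other supplies zero.

If $\psi_i-\psi_j<\theta$, then $|\mathrm{Lag}_i(\psi)|\le n_-$. If $\psi_i-\psi_j>\theta$, then $|\mathrm{Lag}_j(\psi)|\le n_+$. Both cases give the bound.

Otherwise, each member of $Y$ lies in both of these cells or in neither. Suppose $\alpha$ members lie in both. The cells cover $X$, so their sizes add up to at least $n+\alpha$. The cells with zero supply contain at least $\tau-\alpha$ consumers. The sum in (2) is thus at least $\max(\alpha,\tau-\alpha)\ge\tau/2$. ∎

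### B. Monotone Trees

**Proposition 2.** *A cost is connected if and only if, for each $i$, the network contains a tree $T_i$ with vertex set $X\cup\{i\}$ such that every $\varphi_{ij}$ is nonincreasing along the consumers of each tree path toward $i$.*

*Proof.* Sufficiency follows from (1). For necessity, grow $T_i$ from the vertex $i$. Among the consumers not yet in the tree, choose $x$ minimizing $\sum_j\varphi_{ij}(x)$. For the prices $\psi_j=c(x,j)$,
$$\mathrm{Lag}_i(\psi)=\{y:\ \varphi_{ij}(y)\le\varphi_{ij}(x)\text{ for all }j\}.$$
Follow a path from $x$ to $i$ within this cell. Let $y$ be its first vertex in the current tree, and let $x'$ precede $y$. The choice of $x$ gives $\varphi_{ij}(x')=\varphi_{ij}(x)$ for all $j$. Hence $x'$ can be attached to $y$ while preserving monotonicity. ∎

For a connected cost, fix such trees and let $P_i(x)$ be the path from $x$ to $i$ in $T_i$. Write $x\to_i y$ if $y$ lies on $P_i(x)$. This relation is transitive. Since $\varphi_{ji}=-\varphi_{ij}$, any consumers $x,y$ satisfy
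$$x\to_i y\ \text{ and }\ x\to_j y\quad\Longrightarrow\quad\varphi_{ij}(x)=\varphi_{ij}(y).\tag{3}$$

The next result forces a tie without requiring two paths from the same consumer to meet. Cancellation arguments of this kind are also used to find forbidden patterns of unique shortest paths [10].

**Proposition 3.** *Suppose that four consumers satisfy*
$$\begin{array}{llll}
z_4\to_1z_1,&z_1\to_3z_2,&z_2\to_3z_3,&z_3\to_1z_4,\\
z_1\to_4z_4,&z_2\to_4z_1,&z_3\to_2z_2,&z_4\to_2z_3.
\end{array}\tag{4}$$
*Then $\varphi_{12}$ is constant on the part of $P_1(z_4)$ from $z_4$ to $z_1$.*

*Proof.* Let $F=\varphi_{12}+\varphi_{34}=\varphi_{14}+\varphi_{32}$. By the first and third columns of (4), neither $\varphi_{12}$ nor $\varphi_{34}$ increases from $z_4$ to $z_1$, or from $z_2$ to $z_3$. By the second and fourth columns, neither $\varphi_{14}$ nor $\varphi_{32}$ increases from $z_1$ to $z_2$, or from $z_3$ to $z_4$. Hence
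$$F(z_4)\ge F(z_1)\ge F(z_2)\ge F(z_3)\ge F(z_4),$$
and all the inequalities used are equalities. In particular, $\varphi_{12}(z_4)=\varphi_{12}(z_1)$. Monotonicity along $P_1(z_4)$ gives the claim. ∎

## IV. Exact Balancing with Two or Three Substations

For at most three substations, Assumption 1 is exactly what is needed.

**Theorem 1.** *Let $k\in\{2,3\}$. A network has a connected cost with $\beta(c)=0$ if and only if it satisfies Assumption 1. In that case, $c$ can be chosen so that, at every price vector, at most $k-1$ consumers lie in several cells and every way of breaking these ties leaves each part connected to its substation.*

The proof is in Appendix A. The last assertion does not involve the demands, so it applies to the prices returned by the algorithm of [1] for any demands and any backbone. The cost is designed for connectivity and balance, and we make no claim about the resulting power losses.

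For $k=2$, the construction amounts to the classical use of an $st$-numbering to bipartition a graph [11]. For $k=3$, it uses the nonseparating ear decomposition of Cheriyan and Maheshwari [7], which Wada and Kawaguchi applied to tripartitions [12]. We turn this decomposition into coordinates, in the spirit of Schnyder's drawings of planar graphs [13].

## V. Lower-Bound Examples

The first two examples force the pattern (4) and apply to all connected costs. The third is specific to geodesic costs.

### A. Four-Substation Example

**Theorem 2.** *There is a network with four substations and ten consumers that satisfies Assumption 1 and on which every connected cost has $\beta(c)\ge1$.*

*Proof.* Take consumers $z_1,\dots,z_4$ with edges $z_4z_1$ and $z_3z_2$. Add three *western* consumers, each adjacent to $z_3$, $z_4$ and substations $3,4$. Add three *eastern* consumers, each adjacent to $z_1$, $z_2$ and substations $1,2$.

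A western consumer reaches $3$ and $4$ directly. It reaches $1$ and $2$ through the edges $z_4z_1$ and $z_3z_2$, followed by two different eastern consumers. The consumer $z_4$ reaches $3$, $4$ and $z_3$ through the three western consumers, and completes its fan through the same two edges. By symmetry, Assumption 1 holds.

Suppose that $c$ is connected and $\tau(c)=1$. By (3), the four paths $P_i(x)$ of any consumer $x$ start with different edges. Each consumer has degree four, so all its edges are used.

For a western consumer, $P_1$ and $P_2$ therefore go to $z_3$ and $z_4$, with $P_1$ going to the one where $\varphi_{12}$ is smaller. This choice is the same for all three western consumers. The eastern consumers behave likewise for $P_3$ and $P_4$. Exchanging substations $1,2$, or substations $3,4$, is an automorphism of the network. We may thus assume that:

- western consumers have parent $z_4$ in $T_1$ and parent $z_3$ in $T_2$;
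- eastern consumers have parent $z_2$ in $T_3$ and parent $z_1$ in $T_4$.

The path $P_1(z_4)$ cannot start with a western consumer, since it would return to $z_4$. It therefore goes to $z_1$. Then $P_2(z_4)$ must go to a western consumer and on to $z_3$. This gives $z_4\to_1z_1$ and $z_4\to_2z_3$. The same reasoning at $z_1,z_2,z_3$ gives the other six relations in (4).

Proposition 3 now contradicts $\tau(c)=1$. Hence $\tau(c)\ge2$, and Proposition 1 applies. ∎

### B. Planar Five-Substation Example

The preceding proof breaks down as soon as one tie is allowed. With a fifth substation, planarity can force (4) unless a linear number of consumers are tied.

**Theorem 3.** *For all integers $k\ge5$ and $L\ge5$, there is a network with $k$ substations and $n=240L+22$ consumers that satisfies Assumption 1 and on which every connected cost has*
$$\tau(c)\ge L/40\qquad\text{and}\qquad\beta(c)\ge\lfloor L/80\rfloor .$$
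*For $k=5$, the network is planar and has maximum degree at most $20$.*

We describe the network here and prove the theorem in Appendix B. The constants are not optimized.

*Layout.* Place substations $1,2,3,4$ at $(6,6)$, $(6,-6)$, $(-6,-6)$, $(-6,6)$, and substation $5$ at the origin. Quadrant $q$ is the one containing substation $q$. In quadrant $3$, place the points
$$a_S=(0,-6),\qquad y_W=(-2,0),\qquad y'_W=(-4,0),$$
$$r_3=(-1,-1),\quad t_3=(-4,-3),\quad v_3=(-2,-3),\quad z_3=(-2,-5).$$
They define three pentagons with disjoint interiors, whose corners we list clockwise:
$$\begin{aligned}
A_3&=(y_W,\ r_3,\ t_3,\ 3,\ y'_W),\\
B_3&=(r_3,\ v_3,\ z_3,\ 3,\ t_3),\\
C_3&=(r_3,\ 5,\ a_S,\ z_3,\ v_3).
\end{aligned}\tag{5}$$
Reflect this picture in both axes. We obtain points $a_N,y_E,y'_E$ on the axes and, in each quadrant $q$, points $r_q,t_q,v_q,z_q$ and pentagons $A_q,B_q,C_q$. The 22 corners that are not substations are consumers, called *junctions*. The sides of the pentagons are not edges of the network.

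*Filling the pentagons.* Let $M_L$ have $20L$ *inner* vertices $m_j,o_j$, with $j\in\mathbb Z/10L\mathbb Z$, and edges
$$m_jm_{j+1},\quad o_jo_{j+2},\quad o_jm_{j-1},\quad o_jm_j,\quad o_jm_{j+1}.$$
This is the graph of a snub antiprism. It has a plane drawing on three concentric rings, with the even-indexed $o_j$ outside, the $m_j$ in the middle, and the odd-indexed $o_j$ inside. Complete $M_L$ by adding five *ports* in the outer face, where port $\ell\in\{0,\dots,4\}$ is adjacent to $o_{2L\ell},o_{2L\ell+2},\dots,o_{2L\ell+8}$.

Draw a copy of $M_L$ inside each of the twelve pentagons, with its ports at the corners. All inner vertices are consumers. This is the network for $k=5$. For $k>5$, add $k-5$ substations adjacent to every consumer.

### C. Corridor Example for Geodesic Costs

For geodesic costs, a linear error appears already with four substations. It persists at a connectivity quadratic in $k$.

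**Theorem 4.** *Let $k\ge4$, $m=\lfloor k^2/4\rfloor$, $\lceil k/2\rceil\le w<m$, and $L\ge2$ be integers. There is a $w$-connected network with $k$ substations and $n=wL$ consumers that satisfies Assumption 1 and on which, for all positive line lengths, the geodesic cost has $\beta(c)\ge\lfloor L/m^2\rfloor$.*

*Proof.* Arrange the consumers in $w$ rows and $L$ columns. Join two consumers when their columns are equal or consecutive. Join $\lfloor k/2\rfloor$ *left* substations to the whole first column and $\lceil k/2\rceil$ *right* substations to the whole last column. Routing along different rows gives the required fans. Deleting fewer than $w$ vertices leaves a consumer in every column, so the network is $w$-connected.

For each of the $m$ pairs of a left substation $i$ and a right substation $j$, fix a shortest $i$–$j$ path $Q_{ij}$ through consumers. Each of these paths meets every column. Since $w<m$, every column contains a vertex shared by two of them. Some two paths $Q_{ij}$ and $Q_{i'j'}$ therefore share a set $Y$ of at least $L/\binom m2\ge2L/m^2$ consumers.

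Give $Y$ the shortest-path metric of the subgraph induced by $X$. Subpaths of shortest paths are shortest, so $c(\cdot,i)$ and $c(\cdot,i')$ both embed $Y$ isometrically in $\mathbb R$. Their difference or their sum is thus constant on $Y$. Moreover, $c(\cdot,i)+c(\cdot,j)$ and $c(\cdot,i')+c(\cdot,j')$ are constant on $Y$.

If the difference is constant, then $\varphi_{ii'}$ and $\varphi_{jj'}$ are constant on $Y$, and $i\ne i'$ or $j\ne j'$. If the sum is constant, then so is $\varphi_{ij'}$, and $i\ne j'$. In both cases $\tau(c)\ge|Y|$, and Proposition 1 applies. ∎

## VI. Conclusion

On networks where each consumer has disjoint paths to all substations, a single cost can always provide connected cells and exact balance if and only if there are at most three substations. With five or more, the best connected cost can have an imbalance linear in the number of consumers, although exactly balanced connected partitions exist. A general guarantee for the method of [1] therefore requires a supply-dependent cost or a further combinatorial step.

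Two questions remain open here. For four substations, we prove a linear bound only for geodesic costs, and only $\beta(c)\ge1$ for arbitrary connected costs. We also do not know whether some vertex connectivity depending only on $k$ guarantees a connected cost with zero imbalance.

## Appendix

### A. Proof of Theorem 1

If $c$ is connected and $\beta(c)=0$, then $\tau(c)\le1$ by Proposition 1. By (3), the paths $P_i(x)$ form a fan, so Assumption 1 holds.

For the converse, we first take $k=3$. Step 1 reproves the decomposition of [7] under Assumption 1.

*Step 1: ears.* We maintain a partition of the vertices into a set $B\supseteq\{1,2\}$ and a connected set $U\ni3$. Initially $U=X\cup\{3\}$. An *ear* is a nonempty path $E=(x_1,\dots,x_m)$ in $U\setminus\{3\}$, together with distinct vertices $b,b'\in B$ adjacent to $x_1$ and $x_m$ respectively. Any connected subset of $U\setminus\{3\}$ with two distinct neighbours in $B$ contains an ear.

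We claim that, if $U\ne\{3\}$, there is an ear $E$ such that $U\setminus E$ is connected and contains a neighbour of every vertex of $E$.

Ears exist: take the fan of a consumer in $U$, and stop its paths to $1$ and $2$ when they first meet $B$. Choose an ear $E$ for which the component $D$ of $3$ in $U\setminus E$ is largest. Let $A$ be the set of neighbours of $D$ in $U\setminus D$. Then $\emptyset\ne A\subseteq E$. By maximality, every ear that avoids $D$ contains all of $A$.

Suppose that $U\setminus(D\cup A)$ has a component $C$. Its neighbours lie in $A\cup B$, and there are at least three of them. At most one lies in $B$, since otherwise $C$ would contain an ear missing $A$. Let $x_p$ and $x_q$, with $p<q$, be the first and last neighbours of $C$ in $A$.

- If $C$ has a third neighbour in $A$, then $\{x_1,\dots,x_p\}\cup C\cup\{x_q,\dots,x_m\}$ contains an ear missing that neighbour.
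- Otherwise, $C$ has a neighbour $b''\in B$. Reversing $E$ if necessary, assume $b''\ne b$. Then $\{x_1,\dots,x_p\}\cup C$ contains an ear missing $x_q$.

Both cases contradict maximality. Hence $U=D\cup A$ and $E=A$, which proves the claim. Move $E$ to $B$, and repeat until $U=\{3\}$.

*Step 2: the cost.* Set $h(x)=t$ on the $t$-th ear. We also define an injective function $\xi$, starting from $\xi(1)=0$ and $\xi(2)=1$. When an ear is added, orient it so that $\xi(b)<\xi(b')$, and choose unused values with
$$\xi(b)<\xi(x_1)<\dots<\xi(x_m)<\xi(b').$$
Define
$$c(x,1)=h(x)+\xi(x),\qquad c(x,2)=h(x)-\xi(x),\qquad c(x,3)=0.$$
This cost has the following property.

(P) For each consumer $x$ and each substation $i$, either $x$ is adjacent to $i$, or it is adjacent to a consumer $y$ with $\varphi_{ij}(y)<\varphi_{ij}(x)$ for all $j\ne i$.

For $i=1$, take the predecessor of $x$ in the sequence $b,x_1,\dots,x_m,b'$ of its ear. It is either substation $1$ or a consumer with smaller $\xi$ and no larger $h$. For $i=2$, take the successor. For $i=3$, take the neighbour provided by Step 1. It is either substation $3$ or a consumer on a later ear. In the latter case $h$ increases by at least $1$, while $\xi$ changes by less than $1$.

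For $k=2$, add a third substation adjacent to every consumer, apply this construction, and discard the third cost. Property (P) still holds.

*Step 3: perturbation.* Property (P) consists of strict inequalities. We can therefore preserve it while perturbing $c$ so that no nontrivial combination of its entries with coefficients in $\{-1,0,1\}$ vanishes.

If $x\in\mathrm{Lag}_i(\psi)$, then the consumer $y$ in (P) lies in $\mathrm{Lag}_i(\psi)$ and in no other cell. Iterating gives a path to $i$, since the $\varphi_{ij}$ strictly decrease. Thus $c$ is connected, and every tie-breaking leaves the parts connected to their substations.

For fixed $\psi$, join each consumer lying in several cells to the corresponding substations. A cycle in this bipartite graph would give a vanishing alternating sum of entries of $c$. The graph is thus a forest. Its consumers have degree at least two, so there are at most $k-1$ of them.

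Finally, fix a supply vector $s$. The transportation linear program with cost $c$, unit demands and supplies $s$ has integral vertices, and these have distinct costs. Its optimum is therefore a unique assignment $T$. A linear program with an optimum has a strictly complementary optimal pair (see [3, Corollary 3] for this setting). Hence there are dual variables with $\eta_x+\psi_i\le c(x,i)$, where equality holds exactly when $i=T(x)$. Then $\mathrm{Lag}_i(\psi)=T^{-1}(i)$ for all $i$, so $\beta(c)=0$. ∎

### B. Proof of Theorem 3

The number of consumers, and the planarity and degree bound for $k=5$, follow from the construction. Adding substations adjacent to all consumers preserves Assumption 1, and Steps 3–5 use only $T_1,\dots,T_5$, which avoid these substations. We may therefore take $k=5$.

*Step 1: properties of $M_L$.* Call a graph with five distinguished ports a *switch* if each non-port vertex has a fan to the five ports and each port has a fan to the other four.

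To show that $M_L$ is a switch, we first check that its inner graph is 5-connected. Delete at most four vertices.

- Suppose at most one $m_j$ is deleted. The remaining $m_j$ are connected, and every remaining $o_j$ has a neighbour among them.
- Suppose two $m_j$ are deleted, together with two $o_j$ on the same ring. The other ring of $o_j$ is intact and contains a neighbour of every $m_j$. Every remaining $o_j$ is adjacent to a remaining middle vertex.
- In all other cases, each ring of $o_j$ loses at most one vertex and stays connected. Every remaining $m_j$ has a neighbour on one of these rings. Since $10L>12$, some $m_j$ survives together with $o_{j-1},o_j,o_{j+1}$, and it links the two rings.

Adding vertices of degree five preserves 5-connectivity. Hence $M_L$ is 5-connected, and it is a switch by Menger's theorem.

A *crossing* of $M_L$ is a path between two distinct ports whose other vertices are inner. The indices of neighbours of distinct ports are at cyclic distance at least $2L-8$, and an inner edge changes the index by at most two. Therefore
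$$\text{every crossing has at least }L-3\text{ inner vertices.}\tag{6}$$

*Step 2: Assumption 1.* Consider the following operation on a network. Choose a set $Z$ of five vertices, delete the edges within $Z$, and attach a switch with port set $Z$, whose other vertices become new consumers.

This operation preserves Assumption 1. Indeed, let $W$ be a nonempty set of consumers of the new network, and let $W_0$ be its set of old consumers. If $W_0$ is empty, a fan from a vertex of $W$ to $Z$ exhibits five neighbours of $W$. Otherwise, $W_0$ had at least five neighbours in the old network. Those outside $Z$ remain neighbours of $W$, and so do all of them if $W_0\cap Z=\emptyset$. If some $x$ lies in $W_0\cap Z$, take its fan to the other ports. Replace each old neighbour $e\in Z$ by the first vertex outside $W$ on the fan path to $e$. These replacements are distinct, and each is new or lies in $Z$. Thus $W$ has at least five neighbours.

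The union of two complete graphs on $\{h,e,e',u,u'\}$ and $\{h,f,f',u,u'\}$ is a switch with ports $h,e,e',f,f'$. The vertices $u,u',h$ are adjacent to all others, while $e$ reaches $h,e'$ directly and $f,f'$ through $u,u'$. The remaining ports are symmetric to $e$. We say that attaching this switch *splits* the port set into these two five-element sets.

Start with five substations and no consumers, and proceed as follows.

1. Split $\{1,2,3,4,5\}$ into $\{5,3,4,a_N,a_S\}$ and $\{5,1,2,a_N,a_S\}$.
2. Split the first set into $\{5,3,a_S,y_W,y'_W\}$ and $\{5,4,a_N,y_W,y'_W\}$. Split the second symmetrically.
3. Split $\{5,3,a_S,y_W,y'_W\}$ into the corner set of $A_3$ and $\{3,5,a_S,r_3,t_3\}$. Split the latter into the corner sets of $B_3$ and $C_3$. Do the same in the other quadrants.
4. Apply the operation with $M_L$ to each of the twelve corner sets.

Every edge created by a split is deleted later. The result is our network, which therefore satisfies Assumption 1.

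*Step 3: regular consumers.* Let $c$ be connected, and suppose for a contradiction that $\tau(c)<L/40$. Each pentagon has four junctions among its corners. Call an inner vertex $x$ of a pentagon $Z$ *regular* if $\varphi_{ij}(x)\ne\varphi_{ij}(e)$ for all these junctions $e$ and all ten pairs $\{i,j\}$. At most $40(\tau(c)-1)<L-3$ inner vertices of $Z$ are not regular. By (6), every crossing contains a regular vertex.

Let $x$ be regular in $Z$. Let $e_i$ be the first corner of $Z$ on $P_i(x)$, and let $R_i$ be the part of $P_i(x)$ from $e_i$ onward.

The paths $R_1,\dots,R_5$ are pairwise disjoint. A common vertex $y$ of $R_i$ and $R_j$ would be a consumer, and (3) would give $\varphi_{ij}(y)=\varphi_{ij}(x)$. Then $e_i$ would be a junction, with $\varphi_{ij}(e_i)=\varphi_{ij}(x)$ by monotonicity. This contradicts regularity.

In particular, $e_1,\dots,e_5$ are the five corners of $Z$. No $R_i$ enters the interior of $Z$, because it would have to leave through another corner.

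*Step 4: planarity determines the exits.* Suppose that $Z$ lies in quadrant $3$. The western and eastern halves of the network share only $a_N$, $a_S$ and substation $5$. The paths $R_1$ and $R_2$ end in the east and avoid substation $5$. Hence one contains $a_N$ and the other contains $a_S$. Each stays in the west before that vertex and in the east after it. The other three paths stay in the west.

The points $a_N,1,2,a_S$ occur in this order on the boundary of the eastern half of the square $[-6,6]^2$. Since $R_1$ and $R_2$ are disjoint, $R_1$ contains $a_N$ and $R_2$ contains $a_S$.

We now have five disjoint paths in the western half of the square, all avoiding the interior of $Z$. They join $e_1,e_5,e_2,e_3,e_4$ to the boundary points $a_N,5,a_S,3,4$, which are in clockwise order. Extend them inside $Z$, without other intersections, to a common interior point. Arcs from an interior point of a disc to its boundary that meet only at that point preserve cyclic order. Hence $e_1,e_5,e_2,e_3,e_4$ are in clockwise order around $Z$.

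One corner of $Z$ is a substation $i$, and that corner must be $e_i$. All five exits are therefore determined, independently of $x$. Give the corner $e_i$ the *label* $i$ in $Z$. In each of the three lists in (5), the labels are
$$(1,\ 5,\ 2,\ 3,\ 4).\tag{7}$$
The same argument applies in the other quadrants, where the labels are obtained by reflection. Reflection in the horizontal axis exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$. Reflection in the vertical axis exchanges $1\leftrightarrow4$ and $2\leftrightarrow3$.

*Step 5: the forced pattern.* Let $e$ be a junction. All its neighbours are inner vertices, so $P_i(e)$ begins with a crossing of some pentagon $Z$. This crossing contains a regular vertex, and hence ends at the corner labelled $i$ in $Z$. In particular, $e$ does not have label $i$ in $Z$. Applying this rule with (5) and (7) gives four relations.

- The junction $y_W$ has label $2$ in $A_4$, so $P_2(y_W)$ crosses $A_3$ to $t_3$. It then crosses $B_3$ to $z_3$. Thus $y_W\to_2z_3$.
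- The junction $z_3$ has label $2$ in $B_3$, so $P_2(z_3)$ crosses $C_3$. Thus $z_3\to_2a_S$.
- The junction $a_S$ has label $3$ in $C_2$, so $P_3(a_S)$ crosses $C_3$. Thus $a_S\to_3z_3$.
- The path $P_1(z_3)$ crosses $B_3$ or $C_3$ and reaches $r_3$, which has label $1$ in both. It then crosses $A_3$. Thus $z_3\to_1y_W$.

Together with their reflections, these relations are:

| Quadrant | From $y$ | To $a$ | From $a$ | To $y$ |
|---|---|---|---|---|
| 1 | $y_E\to_4z_1$ | $z_1\to_4a_N$ | $a_N\to_1z_1$ | $z_1\to_3y_E$ |
| 2 | $y_E\to_3z_2$ | $z_2\to_3a_S$ | $a_S\to_2z_2$ | $z_2\to_4y_E$ |
| 3 | $y_W\to_2z_3$ | $z_3\to_2a_S$ | $a_S\to_3z_3$ | $z_3\to_1y_W$ |
| 4 | $y_W\to_1z_4$ | $z_4\to_1a_N$ | $a_N\to_4z_4$ | $z_4\to_2y_W$ |

Composing them through $a_N$, $y_E$, $a_S$ and $y_W$ gives the four columns of (4), in that order. By Proposition 3, $\varphi_{12}$ is constant on a path from $z_4$ to $z_1$. This path contains a crossing, so (6) yields $\tau(c)\ge L-3\ge L/40$, a contradiction.

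Hence $\tau(c)\ge L/40$, and Proposition 1 gives $\beta(c)\ge\lfloor L/80\rfloor$. ∎
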